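# Compactness Criteria for the Dual Method of Centers on Nonconvex Optimal Control Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

The convergence theorem for the Pironneau–Polak dual method of centers describes the $L_2$ accumulation points of an $L_\infty$-bounded sequence of iterates, but does not say that there are any. We show that there may be none, even for $C^\infty$ data. We then give explicit criteria, free of convexity, under which a bounded sequence generated by the unmodified method is relatively compact in $L_2$. For any number of inputs, it suffices that the Hamiltonian be twice continuously differentiable in the control, and that its gradient and Hessian determinant not approach zero together. For one input, or additively separated inputs, it suffices that the cost contain a term $\int\langle w,u\rangle dt$ whose multiplier stays away from zero, where each component of $w$ violates a specified modulus of continuity on every set of positive measure. This condition on $w$ is sharp. The second criterion extends to problems with bounds on the control.

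## 1. Introduction.

A convergence theorem stated in terms of accumulation points has a weakness in optimal control that it does not have in $\mathbb R^n$: a bounded sequence of controls can oscillate faster and faster and accumulate nowhere. The main theorem of Pironneau and Polak [14, Theorem 3.17] is of this type. It states that if a subsequence of the iterates of their method is bounded in $L_\infty$ and converges in $L_2$, then its limit satisfies the F. John condition. In this paper we keep the boundedness hypothesis and prove the existence of convergent subsequences.

Williamson and Polak [17] dealt with this weakness by admitting relaxed controls as accumulation points. Results on strong convergence need more structure. Chaney [4] proved linear convergence of the method for a class of infinite dimensional convex problems. For related gradient methods, Dunn [6] works near a control satisfying sufficient conditions of optimality, and Scagliotti [15] uses analytic data and a quadratic control cost. For nonconvex control costs, Natemeyer and Wachsmuth [11] show that weak accumulation points of a proximal method satisfy a convexified condition, and obtain strong convergence under further hypotheses. A condition of Palais–Smale type is studied in [5].

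In the problems considered here, the Hamiltonian may have several critical points, or a continuum of them. A stationary control may then switch among these points, so that even a bounded set of exactly stationary controls need not be relatively compact. Compactness has to come from the way the iterates move. That dissipative dynamics can prevent fine oscillations is known in viscoelasticity [2], [7]. The closest argument is that of Ball and Şengül [3]. In their nonlocal gradient flow, all points obey the same scalar equation, so order is preserved and Helly's theorem applies. In optimal control, the values of the control at different times obey different recursions, and order is not preserved. We use instead the joint accumulation points of the values at two times.

The main result, Theorem (4.8), gives four criteria under which a bounded sequence of iterates is relatively compact in $L_2$. Under each, accumulation points exist and all weak accumulation points satisfy the F. John condition. Two of the criteria allow arbitrary coupling of the inputs. The other two require a single input or separated inputs, and allow any degeneracy of the Hamiltonian in the control. Theorem (4.12) shows that one of the criteria is sharp, including its constant, and that boundedness alone is insufficient. Convergence of the whole sequence is asserted only under the last criterion. Compact orbits of related gradient flows can fail to converge [13].

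## 2. Compactness and Convergence.

Let $J$ be a compact interval, let $Q=[-M,M]^s$, and let $u_i:J\to Q$, $i=0,1,2,\dots$, be measurable. Superscripts denote components, and $|E|$ denotes the Lebesgue measure of a set $E$.

**2.1. Definition:** A measurable family $\nu=(\nu_t)_{t\in J}$ of probability measures on $Q$ is a *Young measure* of $\{u_i\}$ if, along some subsequence, $a(u_i(\cdot))$ converges weak\* in $L_\infty$ to $t\mapsto\int a\,d\nu_t$ for every continuous $a$. Its *chattering set* $S(\nu)$ is the set of $t$ for which $\nu_t$ is not a point mass. □

Every subsequence has a further subsequence which generates a Young measure $\nu$. If $|S(\nu)|=0$, that subsequence converges in $L_2$ (see [1]). Hence $\{u_i\}$ is relatively compact in $L_2$ if all its chattering sets are null. Note that $S(\nu)$ is the union of the countably many sets

$$E_{k,q}=\{t\mid \nu_t\{v^k<q\}>0,\ \nu_t\{v^k>q\}>0\},\qquad 1\le k\le s,\ q\text{ rational}. \tag{2.2}$$

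Let $C(t,t')$ denote the set of accumulation points of the whole sequence $\{(u_i(t),u_i(t'))\}$.

**2.3. Lemma:** If $\nu$ is a Young measure of $\{u_i\}$, then $\operatorname{supp}\nu_t\times\operatorname{supp}\nu_{t'}\subset C(t,t')$ for almost all $(t,t')$. In particular, for almost all $(t,t')\in E_{k,q}\times E_{k,q}$, the sequence $u_i^k(t)-u_i^k(t')$ has both a positive and a negative accumulation point.

**Proof:** Let $A,B$ be open balls with rational centers and radii. Let $a,b\ge0$ be continuous functions which are positive exactly on $A$ and on $B$, respectively. Along the subsequence generating $\nu$,

$$a(u_i(t))\,b(u_i(t'))\ \to\ \int a\,d\nu_t\int b\,d\nu_{t'}\qquad\text{weak* in }L_\infty(J\times J),$$

because products of functions of one variable span a dense subspace of $L_1(J\times J)$.

Let $N$ be the set of pairs for which $(u_i(t),u_i(t'))\in A\times B$ only finitely often. On $N$ the left side tends to zero pointwise. By dominated convergence, the right side vanishes almost everywhere on $N$. Thus, outside a null set, $\nu_t(A)\nu_{t'}(B)>0$ implies that $A\times B$ is visited infinitely often. Since there are countably many pairs $A,B$, the first assertion follows. The second follows from the first and (2.2). □

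The controls constructed in Section 4 obey a recursion of the following form.

**2.4. Algorithm Model:** With $\lambda_i\in(0,1]$, and for almost all $t$,

$$u_{i+1}(t)=u_i(t)-\lambda_ir_i(t),\qquad r_i(t)=R_i(t,u_i(t)),\qquad R_i(t,v)=G_i(t,v)+\gamma_iw(t).\quad\square \tag{2.5}$$

**2.6. Assumptions:**

(i) The functions $G_i:J\times Q\to\mathbb R^s$ are uniformly bounded and equicontinuous.

(ii) The numbers $\gamma_i\ge0$ are bounded, and $w:J\to\mathbb R^s$ is bounded and measurable.

(iii) $\sum_i\lambda_i\int_J|r_i(t)|^2dt<\infty$. □

**2.7. Lemma:** Let $\{a_i\}$ be a bounded sequence in a euclidean space such that $a_{i+1}=a_i-\lambda_ib_i$, with $\lambda_i\in(0,1]$ and $\sum\lambda_i|b_i|^2<\infty$. Then its set $C$ of accumulation points is connected. If $C$ has more than one point, every point of $C$ is the limit of a subsequence along which $b_i\to0$.

**Proof:** We have $|a_{i+1}-a_i|^2\le\lambda_i|b_i|^2\to0$. Connectedness follows by Ostrowski's argument [12]: if $C$ split into two disjoint nonempty compact sets, the sequence would cross the gap between them infinitely often in vanishing steps, and would accumulate in the gap.

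Suppose that the second assertion fails at $a\in C$. Then there are $\rho,\kappa>0$ such that $|b_i|\ge\kappa$ for all large $i$ with $|a_i-a|<\rho$. For these $i$,

$$|a_{i+1}-a_i|\le\kappa^{-1}\lambda_i|b_i|^2 .$$

Hence the steps starting in the ball $|a'-a|<\rho$ have finite total length. We may take $\rho$ so small that $C$ has a point outside the closure of this ball. The sequence then travels infinitely often from within distance $\rho/2$ of $a$ to the outside of the ball. Each trip contributes at least $\rho/2$ to the total length, which is a contradiction. □

**2.8. Theorem:** Suppose that (2.5) and (2.6) hold, and let $\nu$ be a Young measure of $\{u_i\}$.

(i) Suppose that the Jacobians $D_vG_i$ exist and are uniformly bounded and equicontinuous. Then, for almost all $t\in S(\nu)$,

$$\liminf_{i\to\infty}\big(|r_i(t)|+|\det D_vG_i(t,u_i(t))|\big)=0. \tag{2.9}$$

(ii) Suppose that each $G_i^k(t,v)$ depends on $v$ only through $v^k$. Then, for almost all $(t,t')\in E_{k,q}\times E_{k,q}$,

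$$\liminf_{i\to\infty}\big|R_i^k(t,u_i(t))-R_i^k(t',u_i(t))\big|=0. \tag{2.10}$$

(iii) Suppose that, for almost all $t$, $R_i(t,\cdot)$ converges on $Q$ to a function whose zero set is totally disconnected. Then $\{u_i(t)\}$ converges for almost all $t$.

**Proof:** By (2.6)(iii), $\sum\lambda_i|r_i(t)|^2<\infty$ for almost all $t$. Apply Lemma (2.7) to $a_i=(u_i(t),u_i(t'))$ and use Lemma (2.3). We find that almost every pair $(t,t')\in S(\nu)\times S(\nu)$ has the following properties: the set $C(t,t')$ is connected, it contains $\operatorname{supp}\nu_t\times\operatorname{supp}\nu_{t'}$, and each of its points is the limit of a subsequence along which $r_i(t)\to0$ and $r_i(t')\to0$. We consider only such pairs.

(i) Suppose that the lower limit in (2.9) exceeds some $\delta>0$ on a set $E\subset S(\nu)$ of positive measure. Since the Jacobians are bounded, there is a $\sigma>0$ such that the least singular value of $D_vG_i$ is at least $2\sigma$ wherever $|\det D_vG_i|\ge\delta/2$.

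Passing to a subset of positive measure, we may assume that $\operatorname{diam}\operatorname{supp}\nu_t>d>0$ on $E$. Choose $\rho\in(0,d/2)$ such that, for all $i$ and $t$,

$$\|D_vG_i(t,v)-D_vG_i(t,v')\|\le\sigma\qquad\text{whenever }|v-v'|\le2\rho .$$

Passing to a further subset, we may assume that one open ball of diameter $\rho$ meets $\operatorname{supp}\nu_t$ for every $t\in E$. We may also make the diameters of $E$ and $w(E)$ so small that

$$|R_i(t,v)-R_i(t',v)|\le\sigma\rho/2\qquad\text{for all }i,\ v\in Q,\ t,t'\in E.$$

Take a pair $(t,t')\in E\times E$ with the properties above. The product of the two supports contains a point $(v,v')$ with $|v-v'|<\rho$, and another with $|v-v'|>d/2>\rho$. By connectedness, $C(t,t')$ contains a point with $|v-v'|=\rho$. Along the corresponding subsequence $r_i(t)\to0$, so that eventually $|\det D_vG_i(t,u_i(t))|\ge\delta/2$. Integrating the Jacobian along the segment from $u_i(t)$ to $u_i(t')$, we obtain, for large $i$ in this subsequence,

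$$\sigma|u_i(t')-u_i(t)|\le|R_i(t,u_i(t'))-R_i(t,u_i(t))|\le\sigma\rho/2+|r_i(t')|+|r_i(t)| .$$

In the limit this gives $\sigma\rho\le\sigma\rho/2$, which is false.

(ii) The function $v^k-v'^k$ takes both signs on the connected set $C(t,t')$, and hence vanishes at one of its points. Along the corresponding subsequence, $r_i(t)$, $r_i(t')$ and $u_i^k(t)-u_i^k(t')$ all tend to zero. By equicontinuity and the hypothesis on $G_i^k$, we also have $R_i^k(t',u_i(t))-r_i^k(t')\to0$. Thus both terms in (2.10) tend to zero along this subsequence.

(iii) By equicontinuity, $R_i(t,\cdot)$ converges uniformly. If $\{u_i(t)\}$ had more than one accumulation point, Lemma (2.7) would show that these points form a connected subset of the zero set of the limit. This is impossible. □

To make use of (2.10), we need one more notion.

**2.11. Definition:** A *modulus* is a continuous, nondecreasing, subadditive function $\omega:[0,\infty)\to[0,\infty)$ with $\omega(0)=0$. A scalar function $w$ is *$\omega$-regular on $E$* if $|w(t)-w(t')|\le\omega(|t-t'|)$ for all $t,t'\in E$. It is *$\omega$-rough* if it is $\omega$-regular on no set of positive measure. □

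Examples are given in Appendix A. A function can be rough for a given modulus and still be smooth.

**2.12. Lemma:** If $|E|>0$ and $|w(t)-w(t')|\le\omega(|t-t'|)$ for almost all $(t,t')\in E\times E$, then $w$ is not $\omega$-rough.

**Proof:** Let $E'$ consist of the density points $t\in E$ for which the inequality holds for almost all $t'\in E$. Then $|E'|=|E|$. Given $t_1,t_2\in E'$, there are points $t'$ arbitrarily close to $t_2$ such that

$$|w(t_1)-w(t_2)|\le\omega(|t_1-t'|)+\omega(|t'-t_2|).$$

Letting $t'\to t_2$, we see that $w$ is $\omega$-regular on $E'$. □

## 3. The Dual Method of Centers.

Let $I=[0,1]$ and $V=\mathbb R^n\times L_\infty(I,\mathbb R^s)$. We write $\|\cdot\|_\infty$ for the norm of $V$, and $\langle\cdot,\cdot\rangle_2$, $\|\cdot\|_2$ for the scalar product and norm of $\mathbb R^n\times L_2$. Consider the problem of minimizing $f^0$ on

$$\Omega=\{z\in V\mid f^j(z)\le0,\ j=1,\dots,m\},$$

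where $m=0$ is permitted.

**3.1. Assumption:** Each $f^j$ is Fréchet differentiable for $\|\cdot\|_\infty$, with derivative $\langle\nabla f^j(z),\cdot\rangle_2$, where $\nabla f^j(z)\in V$. On every $\|\cdot\|_\infty$-bounded set, $f^j$ and $\nabla f^j$ are bounded and uniformly continuous for $\|\cdot\|_\infty$, and continuous for $\|\cdot\|_2$. □

**3.2. Definition:** Let $\Sigma=\{\mu\in\mathbb R^{m+1}\mid\mu\ge0,\ \sum_{j=0}^m\mu^j=1\}$. The set $\Delta$ of *desirable points* consists of the $z\in\Omega$ for which some $\mu\in\Sigma$ satisfies $\sum_{j=0}^m\mu^j\nabla f^j(z)=0$ and $\sum_{j=1}^m\mu^jf^j(z)=0$. □

The next algorithm is (3.2) of [14]. The step bounds $\bar\lambda_i\in(0,1]$ are equal to $1$ except in Section 5.

**3.3. Algorithm** (with parameter $\beta\in(0,1)$).

*Step 0:* Take $z_0\in\Omega$ and $i=0$.

*Step 1:* Find a maximizer $\mu_i$ in

$$\phi(z_i)=\max_{\mu\in\Sigma}\Big\{\sum_{j=1}^m\mu^jf^j(z_i)-\frac12\Big\|\sum_{j=0}^m\mu^j\nabla f^j(z_i)\Big\|_2^2\Big\}. \tag{3.4}$$

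*Step 2:* Stop if $\phi(z_i)=0$. Otherwise put $d_i=-\sum_{j=0}^m\mu_i^j\nabla f^j(z_i)$.

*Step 3:* Let $\lambda_i$ be the largest $\lambda\in\{1,\beta,\beta^2,\dots\}$ with $\lambda\le\bar\lambda_i$ and

$$\max\{f^0(z_i+\lambda d_i)-f^0(z_i);\ f^j(z_i+\lambda d_i),\ j=1,\dots,m\}\le\tfrac12\lambda\phi(z_i). \tag{3.5}$$

*Step 4:* Put $z_{i+1}=z_i+\lambda_id_i$, increase $i$ by one, and return to Step 1. □

The algorithm can stop only at a point of $\Delta$. A *bounded run* is an infinite sequence generated by it with $\sup_i\|z_i\|_\infty<\infty$. Part (iii) of the next lemma is the theorem of [14] for such runs. We include a proof because we also need (i) and (ii).

**3.6. Lemma:** Suppose that (3.1) holds, that $\{z_i\}$ is a bounded run, and that $\inf_i\bar\lambda_i>0$. Then (i) $\sum\lambda_i\|d_i\|_2^2<\infty$; (ii) $\phi(z_i)\to0$; (iii) every $\|\cdot\|_2$-accumulation point of the run is in $\Delta$.

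**Proof:** Put $b^0=0$ and $b^j=f^j(z_i)\le0$ for $j\ge1$. Then $\phi(z_i)\le-\frac12\|d_i\|_2^2$. The optimality of $\mu_i$ on the simplex gives, for every $j$,

$$b^j+\langle\nabla f^j(z_i),d_i\rangle_2\le\sum_l\mu_i^lb^l-\|d_i\|_2^2\le\phi(z_i). \tag{3.7}$$

The $d_i$ are bounded in $V$, and $b^j\le\lambda b^j$ for $\lambda\in(0,1]$. By (3.7) and the uniform continuity of the gradients, the left side of (3.5) is at most $\lambda(\phi(z_i)+\eta(\lambda))$, where $\eta$ does not depend on $i$ and $\eta(\lambda)\to0$ as $\lambda\to0$. Hence, for each $\varepsilon>0$, the $\lambda_i$ with $|\phi(z_i)|\ge\varepsilon$ are bounded away from zero.

Since $f^0(z_i)$ is bounded, (3.5) gives $\sum\lambda_i|\phi(z_i)|<\infty$. This proves (i) and (ii). Both terms of $\phi(z_i)$ are nonpositive, so both tend to zero. To obtain (iii), pass to the limit along a subsequence on which $z_i$ and $\mu_i$ converge. □

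**3.8. Corollary:** Suppose in addition that there is a $\kappa>0$ such that

$$-\sum_{j=1}^m\alpha^jf^j(z_i)+\Big\|\sum_{j=1}^m\alpha^j\nabla f^j(z_i)\Big\|_2\ge\kappa \tag{3.9}$$

for all $i$ and all $\alpha\ge0$ with $\sum_{j=1}^m\alpha^j=1$. Then $\liminf\mu_i^0>0$. Condition (3.9) holds if $f^1,\dots,f^m$ are convex and are all negative at some point $\bar z$.

**Proof:** If $\mu_i^0\to0$ along a subsequence, the choice $\alpha^j=\mu_i^j/(1-\mu_i^0)$ in (3.9) contradicts (3.6)(ii). In the convex case, (3.9) follows from the boundedness of the run and the inequality

$$0>\max_{j\ge1}f^j(\bar z)\ge\sum\alpha^jf^j(z_i)-\Big\|\sum\alpha^j\nabla f^j(z_i)\Big\|_2\|\bar z-z_i\|_2 .\quad\square$$

## 4. An Application to Nonconvex Optimal Control Problems.

For $z=(\xi,u)\in V$ and $j=0,\dots,m$, let

$$f^j(z)=g^j(\xi,x(1))+\int_0^1\big[h^j(x(t),u(t),t)+c^j\langle w(t),u(t)\rangle\big]dt, \tag{4.1}$$

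$$\dot x(t)=h(x(t),u(t),t),\qquad x(0)=\xi . \tag{4.2}$$

Here $c^j\ge0$, and $w:I\to\mathbb R^s$ is bounded and measurable. The function $w$ may be zero, a price attached to the control, or a small perturbation. In the problem treated in [14], $g^0=0$, and for $j\ge1$ we have $h^j=0$, $c^j=0$, with $g^j$ depending on one end point only.

**4.3. Assumptions:**

(i) Equation (4.2) has a solution on $I$ for every $z\in V$. These solutions are uniformly bounded when $z$ ranges over a bounded subset of $V$.

(ii) The interval $I$ can be divided into finitely many intervals, called *pieces*, on each of which $h$, the $h^j$ and their first derivatives in $(x,u)$ are jointly continuous, with continuous extensions to the end points.

(iii) The $g^j$ are of class $C^1$. □

The uniform bound in (i), which is not stated in [14], holds under the usual linear growth condition in $x$.

The gradients are given by the adjoint formula (cf. [14, Lemma 4.10]),

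$$\nabla f^j(z)=\big(\nabla_1g^j+p^j(0),\ h_u^Tp^j+\nabla_uh^j+c^jw\big),\qquad -\dot p^j=h_x^Tp^j+\nabla_xh^j,\quad p^j(1)=\nabla_2g^j. \tag{4.4}$$

Assumption (3.1) follows from (4.4), Gronwall's inequality, uniform continuity of the data on compact sets, and dominated convergence.

Let $z_i=(\xi_i,u_i)$ be a bounded run, with controls taking values in a cube $Q$. Let $x_i$ be the corresponding trajectories, and put $p_i=\sum_j\mu_i^jp_i^j$ and $\gamma_i=\sum_j\mu_i^jc^j$. The Hamiltonian at iteration $i$ is

$$H_i(t,v)=\langle p_i(t),h(x_i(t),v,t)\rangle+\sum_{j=0}^m\mu_i^jh^j(x_i(t),v,t)+\gamma_i\langle w(t),v\rangle . \tag{4.5}$$

The controls satisfy (2.5) with $R_i=\nabla_vH_i$ and $G_i=R_i-\gamma_iw$. The $x_i$ and $p_i$ are uniformly bounded and uniformly Lipschitz. Together with (3.6)(i), this shows that (2.6) holds on every piece.

We say that the run *has modulus* $\omega$ if, for all $t,t'$ in the same piece,

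$$\limsup_{i\to\infty}\ \max_{v\in Q}|G_i(t,v)-G_i(t',v)|\le\omega(|t-t'|). \tag{4.6}$$

By equicontinuity, every bounded run has a modulus. Since $w$ enters neither the state equation nor the adjoint equation, a modulus can be computed from $h$, the $h^j$, the $g^j$ and the bound on the run, without reference to $w$.

**4.7. Definition:** The inputs are *separated* if $h$ and each $h^j$ are sums of functions of the form $F(x,u^k,t)$, $k=1,\dots,s$. This is always so when $s=1$. □

**4.8. Theorem:** Suppose that (4.3) holds, and let $\{z_i\}$ be a bounded run of algorithm (3.3). Suppose that one of the following conditions is satisfied.

(a) The second derivatives of $h$ and the $h^j$ in $u$ exist and are continuous in the sense of (4.3)(ii), and for almost all $t$,

$$\liminf_{i\to\infty}\big(|\nabla_vH_i(t,u_i(t))|+|\det\nabla_v^2H_i(t,u_i(t))|\big)>0 .$$

(b) The inputs are separated, $\gamma=\liminf\gamma_i$ is positive, the run has modulus $\omega$, and each $w^k$ is $(\omega/\gamma)$-rough.

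(c) We have $s=1$, $w=0$, $h=F_0(x)+uF_1(x)$, $h^0=L(x)+W(u)$, and $h^j=0$ for $j\ge1$. The switching functions $\sigma_i=\langle p_i,F_1(x_i)\rangle$ satisfy $\liminf_i|\dot\sigma_i(t)|>0$ for almost all $t$.

(d) The sequence $(x_i(t),p_i(t),\mu_i)$ converges for every $t$. For almost all $t$, the critical points of $\lim_iH_i(t,\cdot)$ form a totally disconnected set.

Then $\{z_i\}$ is relatively compact for $\|\cdot\|_2$. Its accumulation points form a nonempty, compact, connected subset of $\Delta$, and the $\|\cdot\|_2$-distance from $z_i$ to this subset tends to zero. Every weakly convergent subsequence converges in $\|\cdot\|_2$ to a point of $\Delta$. In case (d) the whole sequence converges, and the controls converge almost everywhere.

**Proof:** In cases (a)–(c), let $\nu$ be a Young measure of $\{u_i\}$ on one of the pieces. We show that $|S(\nu)|=0$.

In case (a) this is Theorem (2.8)(i).

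In case (b), suppose that $E=E_{k,q}$ has positive measure. Since the inputs are separated, (2.10) holds for almost all $(t,t')\in E\times E$. For such a pair, along a subsequence,

$$\gamma_i|w^k(t)-w^k(t')|\le|G_i^k(t,u_i(t))-G_i^k(t',u_i(t))|+o(1).$$

By (4.6), $|w^k(t)-w^k(t')|\le\omega(|t-t'|)/\gamma$. In view of Lemma (2.12), this contradicts the roughness of $w^k$.

In case (c), $R_i(t,v)=\mu_i^0W'(v)+\sigma_i(t)$. When $\sigma_i$ is differentiated, the terms containing $u_i$ cancel, leaving

$$\dot\sigma_i=\langle p_i,\ (DF_1\,F_0-DF_0\,F_1)(x_i)\rangle-\mu_i^0\langle\nabla L(x_i),F_1(x_i)\rangle . \tag{4.9}$$

Hence the $\dot\sigma_i$ have a common modulus of continuity $\omega_1$. Suppose that $E=E_{1,q}$ has positive measure. By (2.10), $\liminf_i|\sigma_i(t)-\sigma_i(t')|=0$ for almost all $(t,t')\in E\times E$. For $t'\ne t$, the mean value theorem then gives

$$\liminf_i|\dot\sigma_i(t)|\le\omega_1(|t-t'|).$$

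For almost all $t\in E$ we can take $t'$ arbitrarily close to $t$, which contradicts (c).

Since there are finitely many pieces and $\{\xi_i\}$ is bounded, the run is relatively compact in these three cases. In case (d), $\xi_i=x_i(0)$ converges. By Theorem (2.8)(iii), the controls converge almost everywhere, and hence in $L_2$.

The accumulation points lie in $\Delta$ by (3.6)(iii). By (3.6)(i), $\|z_{i+1}-z_i\|_2\to0$, so they form a connected set, as in Lemma (2.7). The remaining assertions follow from relative compactness. □

The argument for (d) is the one used in viscoelasticity once the stress is known to converge (see, e.g., [13]). Conditions (a)–(c) do not presuppose the convergence of any quantity. The next result gives a single perturbation which serves for a whole class of problems and all their bounded runs.

**4.10. Corollary:** Suppose that (4.3) holds and that the inputs are separated. Suppose that, on each piece, $h_u$ and the $\nabla_uh^j$ are Hölder continuous in $(x,t)$ with some exponent $\alpha\in(0,1]$, uniformly on bounded sets. Suppose that either all $c^j$ are positive, or $c^0>0$ and $f^1,\dots,f^m$ are convex and all negative at some point. Let $\varepsilon\ne0$, and let every component of $w$ be

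$$\varepsilon\sum_{k=1}^\infty2^{-k}\sin\big(2^{k^2}\pi t\big).$$

Then condition (4.8)(b) holds for every bounded run. If $\alpha>1/2$, the same is true almost surely when the components of $w$ are $\varepsilon$ times Brownian paths.

**Proof:** Every bounded run has a modulus of the form $C\tau^\alpha$. We have $\gamma>0$, either because $\gamma_i\ge\min_jc^j$ or by Corollary (3.8). Now apply Proposition (A.1). □

**4.11. Examples:** Let $n=s=1$, $m=0$, $w=0$ and $\dot x=u$.

(i) For Bolza's cost $f^0=\int_0^1[\frac14(u^2-1)^2+\frac12x^2]dt$, the infimum is zero and is not attained. Here $\nabla_vH_i=v^3-v+p_i(t)$, which has a multiple root only if $p_i(t)^2=4/27$. Also,

$$p_i(t)^2=\Big(\int_t^1x_i\Big)^2\le2f^0(z_0).$$

Hence (a) holds for every bounded run with $f^0(z_0)<2/27$. Such a run accumulates at ordinary stationary controls, and so its costs have a positive limit.

(ii) Let $h^0=L(x)+W(u)$, where $L'$ has no zero. Then $\dot\sigma_i=-L'(x_i)$. Hence (c) holds for every bounded run, whatever the $C^1$ functions $W$ and $g^0$ may be. □

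We now show that the condition on $w$ in (b) cannot be weakened, and that the separation of the inputs cannot be omitted.

**4.12. Theorem:** Let $\omega$ be a modulus and let $w:I\to\mathbb R$ be bounded and measurable. Consider all problems (4.1)–(4.3) with this $w$ and with $s=1$, $m=0$, $c^0=1$. The following statements are equivalent.

(i) $w$ is $\omega$-rough.

(ii) For each of these problems, every bounded run with modulus $\omega$ is relatively compact for $\|\cdot\|_2$.

(iii) For each of these problems, every bounded run with modulus $\omega$ has a $\|\cdot\|_2$-accumulation point.

Moreover, for $w=0$ there is a problem with $C^\infty$ data and a bounded run that has no $\|\cdot\|_2$-accumulation point.

**Proof:** Here $\gamma=1$, so (i) implies (ii) by (4.8)(b). Clearly (ii) implies (iii). The remaining assertions are proved in Appendix B. □

**4.13. Proposition:** There exist data $h,h^0,g^0$ satisfying (4.3), with $n=1$, $s=3$, $m=0$, $c^0=1$, such that for *every* measurable $w:I\to[-1,1]^3$ some bounded run has no $\|\cdot\|_2$-accumulation point. □

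This is also proved in Appendix B.

## 5. An Extension to Problems with Bounds on the Control.

Suppose now that $w$ is continuous and that each input is free, confined to $[-1,1]$, or confined to $[0,\infty)$. Following [14, Section 5], write, respectively,

$$u^k=\zeta^k,\qquad u^k=\cos\zeta^k,\qquad u^k=(\zeta^k)^2. \tag{5.1}$$

When the term containing $w$ is absorbed into the $h^j$, the problem in $(\xi,\zeta)$ again satisfies (4.3). Its state and adjoint variables are those of the original problem. We continue to define $G_i$, $\gamma_i$ and $r_i$ in terms of $u$.

**5.2. Algorithm:** Apply (3.3) to the problem in $(\xi,\zeta)$. Start with $\zeta_0^k(t)\in(0,\pi)$ for inputs of the second kind, and with $\zeta_0^k(t)>0$ for those of the third kind. Let $\bar\lambda_i$ be the largest $\lambda\le1$ such that, almost everywhere,

$$\lambda|r_i^k(t)|\le\tfrac12\ \text{ (second kind)},\qquad\lambda r_i^k(t)\le\tfrac14\ \text{ (third kind)}.\quad\square \tag{5.3}$$

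Restriction (5.3) is the step bound (5.20) of [14]. Criterion (4.8)(b) does not apply directly, because $\langle w,u\rangle$ is not linear in $\zeta$. We use the following order property instead.

**5.4. Lemma:** For $t,t'$ outside a null set, if $u_i^k(t)\le u_i^k(t')$ and $r_i^k(t)\ge r_i^k(t')$, then $u_{i+1}^k(t)\le u_{i+1}^k(t')$.

**Proof:** The three updates of $\zeta^k$ are

$$\zeta-\lambda r,\qquad\zeta+\lambda r\sin\zeta,\qquad\zeta(1-2\lambda r).$$

The assertion is clear for the first. By (5.3), the second maps $[0,\pi]$ onto itself and is nondecreasing there in both $\zeta$ and $r$, while the cosine is decreasing. In the third, $\zeta\ge0$, and the factor $1-2\lambda r$ is positive and decreasing in $r$. □

**5.5. Theorem:** Suppose that (4.3) holds, that $w$ is continuous, and that a bounded run of algorithm (5.2) satisfies (4.8)(b). Then $\{(\xi_i,u_i)\}$ and $\{(\xi_i,\zeta_i)\}$ are relatively compact for $\|\cdot\|_2$. Every accumulation point of $\{(\xi_i,\zeta_i)\}$ is desirable for the problem in $(\xi,\zeta)$.

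**Proof:** The $r_i$ are uniformly bounded, so $\inf\bar\lambda_i>0$ and Lemma (3.6) applies. It gives the last assertion, and also $\sum\|\zeta_{i+1}-\zeta_i\|_2^2<\infty$. Hence $u_{i+1}(t)-u_i(t)\to0$ for almost all $t$.

Suppose that, for some Young measure of $\{u_i\}$ on some piece, $E=E_{k,q}$ has positive measure. Put $\delta_i=u_i^k(t)-u_i^k(t')$. By Lemma (2.3), for almost all $(t,t')\in E\times E$ there are infinitely many $i$ with $\delta_i\le0<\delta_{i+1}$. Along these indices $\delta_i\to0$, and Lemma (5.4) gives $r_i^k(t)<r_i^k(t')$. By separation, equicontinuity and (4.6), it follows that along these indices

$$\gamma_i\big(w^k(t)-w^k(t')\big)\le\omega(|t-t'|)+o(1).$$

The same argument applies with $t$ and $t'$ interchanged. Thus $|w^k(t)-w^k(t')|\le\omega(|t-t'|)/\gamma$ almost everywhere on $E\times E$. By Lemma (2.12), this contradicts the roughness of $w^k$.

Therefore $\{u_i\}$ is relatively compact. So is $\{\zeta_i\}$, because $\zeta_i^k$ equals $u_i^k$, $\arccos u_i^k$ or $(u_i^k)^{1/2}$. □

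**5.6. Remark:** If all inputs are of the second kind and the feasible initial states form a bounded set, every infinite run is bounded. Theorem (5.5) neither uses nor asserts the sign conditions at the bounds stated in [14, Lemma 5.22]. □

## Conclusion.

The existence of accumulation points, which is a hypothesis in [14], can fail for smooth problems. For bounded runs it holds, together with relative compactness, under each of the criteria of Theorem (4.8). These criteria cover problems that have no optimal control. On such problems the method approaches ordinary stationary controls, and its costs stay away from the infimum.

The compactness arguments use only the pointwise form of the iteration and the summability of the decreases in cost, so they apply to any algorithm satisfying (2.5) and (2.6). We do not know whether an example like (4.13), in which no small $w$ is effective, exists with two inputs or with smooth data.

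## References

[1] J. M. BALL, A version of the fundamental theorem for Young measures, Lecture Notes in Physics 344, Springer, 1989, pp. 207–215.

[2] J. M. BALL, P. J. HOLMES, R. D. JAMES, R. L. PEGO and P. J. SWART, On the dynamics of fine structure, J. Nonlinear Sci. 1 (1991), pp. 17–70.

[3] J. M. BALL and Y. ŞENGÜL, Quasistatic nonlinear viscoelasticity and gradient flows, J. Dynam. Differential Equations 27 (2015), pp. 405–442.

[4] R. W. CHANEY, On the Pironneau–Polak method of centers, J. Optim. Theory Appl. 20 (1976), pp. 269–295.

[5] J.-M. CORON, L. DENG and X. ZHANG, A Palais–Smale type condition for optimal control problems, arXiv:2610.13070, 2026.

[6] J. C. DUNN, On $L^2$ sufficient conditions and the gradient projection method for optimal control problems, SIAM J. Control Optim. 34 (1996), pp. 1270–1290.

[7] G. FRIESECKE and J. B. McLEOD, Dynamics as a mechanism preventing the formation of finer and finer microstructure, Arch. Rational Mech. Anal. 133 (1996), pp. 199–247.

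[8] D. GEMAN and J. HOROWITZ, Occupation densities, Ann. Probab. 8 (1980), pp. 1–67.

[9] E. L. GRINBERG, On the smoothness hypothesis in Sard's theorem, Amer. Math. Monthly 92 (1985), pp. 733–734.

[10] E. J. McSHANE, Extension of range of functions, Bull. Amer. Math. Soc. 40 (1934), pp. 837–842.

[11] C. NATEMEYER and D. WACHSMUTH, A proximal gradient method for control problems with nonsmooth and nonconvex control cost, arXiv:2007.11426, 2020.

[12] A. M. OSTROWSKI, Solution of Equations and Systems of Equations, 2nd ed., Academic Press, New York, 1966.

[13] S. PARK and R. L. PEGO, Convergence and non-convergence in a nonlocal gradient flow, arXiv:2308.04281, 2023.

[14] O. PIRONNEAU and E. POLAK, A dual method for optimal control problems with initial and final boundary constraints, Memorandum No. ERL-M299, University of California, Berkeley, 1971.

[15] A. SCAGLIOTTI, A gradient flow equation for optimal control problems with end-point cost, arXiv:2107.00556, 2021.

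[16] H. WHITNEY, Analytic extensions of differentiable functions defined in closed sets, Trans. Amer. Math. Soc. 36 (1934), pp. 63–89.

[17] L. J. WILLIAMSON and E. POLAK, Relaxed controls and the convergence of optimal control algorithms, SIAM J. Control Optim. 14 (1976), pp. 737–756.

## Appendix A.

Roughness is a form of approximate nondifferentiability, and examples of the following kind are classical (see [8]). We prove the statements that we use.

**A.1. Proposition:**

(i) If $w$ is differentiable almost everywhere, with $|\dot w|>C$ almost everywhere, then $w$ is rough for $\omega(\tau)=C\tau$.

(ii) Let $N_k$ be positive integer powers of $2$ with $N_k\ge2^{2k-1}N_{k-1}$. Then $w(t)=\sum_{k\ge1}2^{-k}\sin(\pi N_kt)$ is $\omega$-rough whenever $2^k\omega(1/N_k)\to0$. For $N_k=2^{k^2}$ this includes every modulus $C\tau^\alpha$, $0<\alpha\le1$.

(iii) Almost every Brownian path is rough for all moduli $C\tau^\alpha$ with $1/2<\alpha\le1$.

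**Proof:** For (i), note that a set of positive measure contains a nonisolated point at which $|\dot w|>C$.

For the other two parts, let

$$D(\tau)=\{t\in[0,1-\tau]\mid|w(t+\tau)-w(t)|\le\omega(\tau)\}.$$

If $w$ is $\omega$-regular on $E$, then $D(\tau)$ contains $E\cap(E-\tau)$, whose measure tends to $|E|$ as $\tau\to0$. It therefore suffices to find $\tau_k\to0$ with $|D(\tau_k)|\to0$.

In (ii), take $\tau_k=1/N_k$. Translation by $\tau_k$ leaves the terms after the $k$th unchanged and reverses the sign of the $k$th. It changes the sum of the earlier terms by at most $\pi N_{k-1}/N_k\le2\pi4^{-k}$. Thus, uniformly in $t$,

$$2^k\big(w(t+\tau_k)-w(t)\big)=-2\sin(\pi N_kt)+O(2^{-k}).$$

Hence $|\sin(\pi N_kt)|$ is uniformly $o(1)$ on $D(\tau_k)$, and $|D(\tau_k)|\to0$.

In (iii), the expectation of $|D(\tau)|$ is at most $C\tau^{\alpha-1/2}$. Therefore $\sum_k|D(2^{-k})|<\infty$ almost surely. It suffices to consider integer $C$ and rational $\alpha$. □

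## Appendix B.

Both counterexamples rest on one construction. Fix a measurable set $E\subset I$ with $|E|>0$. For $\xi>0$, put $e(\xi)=\exp(-1/\xi)$ and $T(\xi)=\xi-e(\xi)$, so that $\xi/2\le T(\xi)<\xi$. Define

$$a(\xi,t)=\sin\frac t\xi-\sin\frac t{T(\xi)},\qquad\psi'(\xi)=e(\xi)-\int_Ea_\xi(\xi,t)\sin\frac t\xi\,dt,\qquad\psi(0)=0. \tag{B.1}$$

We have $1/T(\xi)-1/\xi=e(\xi)/(\xi T(\xi))$. Hence $a$, $\psi'$ and each of their derivatives are bounded near $\xi=0$ by $e(\xi)$ times a power of $1/\xi$. When extended by zero to $\xi\le0$, the functions $a$ and $\psi$ are of class $C^\infty$.

**B.2. Lemma:** Let $F(\xi,u)=\psi(\xi)+\int_Ea(\xi,t)u(t)\,dt$ on $\mathbb R\times L_\infty(E)$, and let $\xi_0>0$ be sufficiently small. Apply algorithm (3.3) to $F$, with $m=0$, starting at $(\xi_0,\sin(t/\xi_0))$. Then it takes unit steps and generates $(\xi_i,\sin(t/\xi_i))$, where $\xi_{i+1}=T(\xi_i)$. This run has no $\|\cdot\|_2$-accumulation point.

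**Proof:** Write $z(\xi)=(\xi,\sin(t/\xi))$. By (B.1),

$$\nabla F(z(\xi))=(e(\xi),a(\xi,\cdot))=z(\xi)-z(T(\xi))\ne0 .$$

Choose $\xi_0$ so that $|\psi''|+\max_t|a_{\xi\xi}|+\max_t|a_\xi|\le1$ on $[0,\xi_0]$. Let $0<\xi\le\xi_0$ and $d=-\nabla F(z(\xi))$. On the segment from $z(\xi)$ to $z(T(\xi))$ we have $|u|\le1$, so the second derivative of $F$ in the direction $d$ is at most $\|d\|_2^2$. Consequently,

$$F(z(T(\xi)))-F(z(\xi))\le-\tfrac12\|d\|_2^2=\phi(z(\xi)),$$

and (3.5) holds with $\lambda=1$.

Since $T$ has no positive fixed point, $\xi_i\downarrow0$. By the Riemann–Lebesgue lemma, $\sin(t/\xi_i)$ tends weakly to zero in $L_2(E)$, while its squared norm tends to $|E|/2$. Hence no subsequence converges strongly. □

**Completion of the proof of Theorem (4.12):** Suppose that $w$ is $\omega$-regular on a set $E$ of positive measure. McShane's extension [10],

$$\ell(t)=\inf_{t'\in E}\big[w(t')+\omega(|t-t'|)\big],$$

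is $\omega$-regular on $I$ and equals $w$ on $E$. Let $b=2+\sup|w-\ell|$. Choose $\chi,P\in C^\infty(\mathbb R)$ such that

$$\chi(u)=u,\quad P(u)=0\quad\text{for }|u|\le1;\qquad\chi(u)=0,\quad P(u)=\tfrac12(u-b)^2\quad\text{for }u\ge2 .$$

Take $n=1$, $h=0$, $g^0=0$ and

$$h^0(x,u,t)=\psi(x)+a(x,t)\chi(u)+P(u)-\ell(t)u. \tag{B.3}$$

Consider controls with $|u|\le1$ on $E$ and $u=b+\ell-w\ge2$ off $E$. For these controls, $f^0$ differs from $F$ by a constant, and $\nabla f^0$ is $\nabla F$ extended by zero off $E$. Since the unit step is tried first, Lemma (B.2) provides a bounded run without accumulation points. For this run,

$$G_i(t,v)=a(\xi_i,t)\chi'(v)+P'(v)-\ell(t),$$

and $a(\xi_i,\cdot)\to0$ uniformly. Hence the run has modulus $\omega$, and (iii) fails.

When $w=0$, we can take $E=I$ and $\ell=0$. The data are then of class $C^\infty$. □

**Proof of Proposition (4.13):** We adapt the device used in [9] to violate Sard's theorem. Let

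$$K=\Big\{\sum_{j\ge1}\epsilon_j(2/5)^j\ \Big|\ \epsilon_j\in\{0,1\}\Big\}.$$

Two points of $K$ whose digits first differ in place $j$ are at least $\frac13(2/5)^j$ apart. Let $n_1<n_2<\cdots$ be the positive integers which are not squares, and define on $K$

$$q=\sum_{k\ge1}2\epsilon_{n_k}3^{-k},\qquad\theta=-1+\sum_{k\ge1}2\epsilon_{k^2}2^{-k}.$$

The pair $(q,\theta)$ maps $K$ continuously onto $\mathcal C\times[-1,1]$, where $\mathcal C$ is the middle-thirds Cantor set.

If the digits of two points first differ in place $j$, their values of $q$ differ by at most $3^{-(j-1-\sqrt j)}=o((2/5)^j)$. Thus the difference quotients of $q$ tend uniformly to zero as the distance between the points tends to zero. By Whitney's extension theorem [16], a function with this property on a compact set has a $C^1$ extension whose derivative vanishes on that set. Extend $q$ in this way. Also choose $\Theta\in C^1(\mathbb R)$ with $\Theta'=\theta$ on $K$.

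Since $\mathcal C+\mathcal C=[0,2]$, the continuous map

$$\Phi(u^1,u^2)=\big(\theta(u^1),\ \theta(u^2),\ q(u^1)+q(u^2)-1\big)$$

takes $K\times K$ onto $[-1,1]^3$. Selecting the lexicographically least preimage gives a Borel right inverse.

Use (B.1) with $E=I$, and take $h=0$, $g^0=0$ and

$$h^0(x,u,t)=\psi(x)+\Theta(u^1)+\Theta(u^2)+\big[q(u^1)+q(u^2)-1+a(x,t)\big]u^3. \tag{B.4}$$

Given $w$, choose measurable $u^1,u^2:I\to K$ with $\Phi(u^1(t),u^2(t))=-w(t)$. Then the $u^1$ and $u^2$ components of $\nabla f^0$ vanish for all $\xi$ and $u^3$. With $u^1,u^2$ held fixed, $f^0$ equals $F(\xi,u^3)$ plus a constant. The algorithm therefore leaves $u^1,u^2$ unchanged, and Lemma (B.2) gives the required run. □
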